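# The Exact Asymptotic Cost of Adversarial Outliers in Matérn Kriging, with an Adaptive Linear-Time Predictor

Claude

*Autonomous unpublished manuscript*

## Abstract

Kriging is the best spatial predictor when all observations are genuine, but one corrupted response can ruin it. We determine how much accuracy must be given up to guard against such errors. A Matérn field of smoothness $\nu$ on $[0,1]^d$ is observed with Gaussian noise at $n$ independent locations with a continuous positive density. An adversary then replaces $k=o(n)$ responses. With $\gamma=1+2\nu/d$, we show that the smallest achievable generalization error is asymptotic to the clean kriging error plus
$$C\,(k/n)^{2\gamma/(\gamma+1)}\{\log(n/k)\}^{1/(\gamma+1)}.$$
We identify $C$ for every $\nu$ and $d$ through a variational problem, which reduces to sharp Nash inequalities when $\gamma\le2$. Robustness is therefore asymptotically free exactly when $k=o\{n^{(1+\gamma^{-2})/2}(\log n)^{-1/(2\gamma)}\}$. Linear predictors, including predictive processes and their fixed-weight ensembles, have a worse exponent in $k/n$ even for bounded outliers. For $k\le n^{1-c}$ with $c>0$, and $(d-2)\nu<d$, which always holds in the plane, we construct a multi-resolution predictor that attains the optimal order in probability with $O(n)$ operations. It needs an upper bound on $\nu$, but neither $k$ nor the covariance parameters.

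**Keywords:** Adaptation; data contamination; Gaussian process; Nash inequality; sharp asymptotics.

## 1 Introduction

Gaussian processes (GPs) are the standard tool for predicting a spatial field from noisy measurements. We consider observations
$$y_i=w(s_i)+\varepsilon_i,\qquad s_i\in\mathcal S\subset\mathbb R^d,\quad i=1,\dots,n,\tag{1}$$
where $w$ is a centered Matérn GP and the $\varepsilon_i$ are independent $N(0,\tau^2)$ errors.

Large datasets raise two difficulties. The first is computation, which motivates low-rank methods such as predictive processes (PPs; Banerjee et al., 2008; Song et al., 2025). The second is that some responses are wrong. Remedies include editing suspicious values (Hawkins and Cressie, 1984), heavy-tailed likelihoods (Jylänki et al., 2011) and generalized posteriors (Altamirano et al., 2024).

Bianco and Klein (2026) connect the two difficulties. They bound the generalization error of PPs and their ensembles under training data contamination, and interpret a small rank as a way of trading accuracy for robustness. Their recommended rank depends on the unknown smoothness and contamination level, so they average over several resolutions. This leaves two questions open. How much accuracy must any method lose to be robust? Can a scalable method achieve that loss without knowing the smoothness or the contamination level?

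The closest optimality results concern classes of deterministic functions. For Lipschitz regression with $k$ corrupted responses, Zhao and Wan (2023) obtain the contamination term $(k/n)^{(d+2)/(d+1)}$ up to logarithms, and observe that concentrated attacks are the dangerous ones. Du et al. (2018), Moradi et al. (2025) and Li and Neykov (2026) study other classes and contamination models. Exponents of the same kind appear in density estimation (Uppal et al., 2020). For estimating a density at a point, Liu and Gao (2019) prove that one cannot adapt to both the smoothness and the level of arbitrary contamination. These works concern rates rather than exact constants. For the random field model (1), we are not aware of earlier work that determines even the optimal rate.

We make three contributions, all under Assumption 1 below.

1. We find the optimal generalization error under $k=o(n)$ adversarial outliers, including its constant, for every smoothness and dimension (Theorem 1). The contamination term contains a logarithm that comes from the extreme excursions of the field. The formula gives the exact range of $k$ in which robustness costs nothing (Corollary 1). Linear predictors do not attain it (Proposition 1).
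2. We construct a multi-resolution predictor with location-dependent weights and cost $O(n)$. If $k\le n^{1-c}$ and $(d-2)\nu<d$, it attains the optimal order in probability, given only an upper bound on the smoothness $\nu$ (Theorem 2). Such adaptation is impossible over Hölder balls.
3. Under the same conditions, and with known covariance parameters, we repair the data before applying a GP or any PP (Theorem 3). Throughout the range where robustness is free, this reproduces the predictions from the clean data to first order, without knowing $k$.

Section 2 sets up the problem and treats linear predictors. Section 3 gives the optimal error, and Section 4 the multi-resolution predictor. Section 5 discusses limitations. All proofs are in the Supplementary Material that follows the references.

## 2 Spatial prediction under training data contamination

### 2.1 Model and generalization error

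**Assumption 1.**

(A) $\mathcal S=[0,1]^d$. The locations are independent draws from a law $F$ whose density $p$ is continuous and positive on $\mathcal S$.

(B) For some $\sigma,\kappa,\nu>0$ and $\beta=\nu+d/2$, the field $w$ has the Matérn covariance
$$c(s,s')=(2\pi)^{-d}\int e^{\mathrm i(s-s')\cdot\xi}\,\sigma^2(\kappa^2+|\xi|^2)^{-\beta}\,d\xi .$$

(C) $\tau>0$, and the field, the locations and the errors are independent.

We write $\|\cdot\|$ for the $L^2(F)$ norm and put
$$\gamma=\frac{2\beta}{d},\qquad \theta=\frac{\gamma}{\gamma+1}\in\left(\tfrac12,1\right),\qquad b=n^{-1/(2\beta)},\qquad \delta=\frac kn .$$
Let $\mu(s)$ and $v_n(s)$ be the conditional mean and variance of $w(s)$ given the clean data.

**Definition 1 (Generalization error under $k$ outliers).** The statistician observes the locations and $z=y+\Delta$, where $\Delta$ has at most $k$ nonzero entries. For a predictor $\hat\mu$, define
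$$\mathcal R_k(\hat\mu)=\mathbb E\sup_{\|\Delta\|_0\le k}\|\hat\mu(y+\Delta)-w\|^2,\qquad R_{n,k}=\inf_{\hat\mu}\mathcal R_k(\hat\mu).$$

Predictors are universally measurable, and expectations of suprema are outer expectations. The loss is that of Bianco and Klein (2026), maximized over sparse contamination vectors. Thus the positions and sizes of the outliers may depend on both the field and the data.

The quantity $R_{n,0}=\mathbb E\|\mu-w\|^2$ is the clean kriging error. It has order $b^{2\nu}=n^{-(1-1/\gamma)}$ (Lemma 3).

### 2.2 Limitations of linear predictors

The predictive means of GPs, PPs and their ensembles are linear in the responses, provided that the weights and other tuning choices do not depend on the responses. One unbounded outlier then causes an unbounded error. Bounded outliers are also costly.

**Proposition 1.** *Under Assumption 1 there is $c>0$ such that, for large $n$, all $1\le k\le n$ and every predictor $\hat\mu$ that is linear in the responses,*
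$$\mathbb E\sup_{\|\Delta\|_0\le k,\ \|\Delta\|_\infty\le1}\|\hat\mu(y+\Delta)-w\|^2\ \ge\ c\,\delta^{\max(1,\,2-2/\gamma)} .$$

The proof is in Supplementary Material B.1. Whatever its rank, partition or fixed weights, a linear predictor keeps the kriging rate only if $k=O(n^{\max(1/2,1/\gamma)})$.

## 3 The optimal generalization error

Two facts determine the optimal error. First, an adversary can make the data look as if a small function $f$ had been added to the field by changing about $n\int|f|\,dF/(\sqrt{2\pi}\tau)$ responses. Second, a $j$-dimensional face of $\mathcal S$ contains about $h^{-j}$ patches of width $h$. Among them, a Matérn path has natural features with reproducing kernel norm up to $\{2j\log(1/h)\}^{1/2}$. Forged features of this size cannot be recognized. The following definition expresses both constraints in rescaled units.

Let $|g|_\beta^2=(2\pi)^{-d}\int|\xi|^{2\beta}|\hat g(\xi)|^2d\xi$ and $\Gamma_j=\mathbb R^j\times[0,\infty)^{d-j}$.

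**Definition 2 (Contamination constant).** A *block* is a pair $(j,x)$, where $1\le j\le d$ and $x$ lies in a closed $j$-dimensional face of $\mathcal S$. For $j=d$ the face is $\mathcal S$ itself. The block carries the measure $\rho$ equal to $p(x)$ times Lebesgue measure on $\Gamma_j$.

A *configuration* consists of finitely many blocks $\alpha$, with repetitions allowed, an integer $q$, compactly supported functions $g_{1\alpha},\dots,g_{q\alpha}\in H^\beta(\mathbb R^d)$, and functions $\zeta_\alpha\in L^1(\rho_\alpha)$. We require, for every $i$ and $\alpha$,
$$|g_{i\alpha}|_\beta^2\le j_\alpha/d,\qquad \sum_{\alpha'}\|g_{i\alpha'}-\zeta_{\alpha'}\|_{L^1(\rho_{\alpha'})}\le1 .$$
The constant $\Lambda$ is the supremum, over all configurations, of the *value*
$$\frac1{2q^2}\sum_{i,i'}\sum_\alpha\|g_{i\alpha}-g_{i'\alpha}\|^2_{L^2(\rho_\alpha)} .$$

Here $\zeta$ is what the statistician sees, the $g_i$ are $q$ plausible explanations, and the value is their variance. The constant $\Lambda$ depends only on $d$, $\nu$ and $p$.

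### 3.1 Theoretical properties

Put $B(0)=0$ and
$$B(\delta)=\Lambda\,(2\pi\tau^2\delta^2)^{\theta}\left(\frac{4\sigma^2}{\gamma+1}\log\frac1\delta\right)^{1-\theta}.$$

**Theorem 1.** *Under Assumption 1, for every sequence $k=o(n)$,*
$$R_{n,k}=(1+o(1))\,\{R_{n,0}+B(k/n)\}.$$

The proof is in Supplementary Material B.3. The lower bound combines the total variation argument of robust statistics (Donoho and Liu, 1988; Chen et al., 2018) with the truncated second moment method of signal detection (Ingster and Suslina, 2003). The upper bound uses Gaussian isoperimetry (Borell, 1975) and a concentration-compactness argument in the style of Lions (1984). Deriving an exact constant from a rescaled recovery problem is in the spirit of Donoho (1994).

To evaluate $\Lambda$, let $N_j$ be the best constant in the Nash inequality
$$\|g\|_{L^2(\Gamma_j)}\le N_j\,\|g\|_{L^1(\Gamma_j)}^{\theta}\,|g|_\beta^{1-\theta}\tag{2}$$
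for compactly supported $g\in H^\beta(\mathbb R^d)$. Let $p_j$ be the minimum of $p$ over the closed $j$-dimensional faces, and put
$$\Lambda_0=\max_{1\le j\le d}\ (4j/d)^{1-\theta}N_j^2\,p_j^{1-2\theta}.$$

**Proposition 2.** *We have $0<\Lambda_0\le\Lambda\le2^{(\gamma-2)_+/(\gamma+1)}\Lambda_0<\infty$. In particular, $\Lambda=\Lambda_0$ when $\gamma\le2$.*

The proof is in Supplementary Material B.2.

**Theoretical and practical implications.** In the plane, Proposition 2 evaluates $\Lambda$ for all $\nu\le1$, including the exponential kernel. For $\nu=3/2$ its two bounds differ by the factor $2^{1/7}<1.11$.

For the exponential kernel on $[0,1]$ with uniform locations, $N_1^6=27/(16\pi^2)$ (Carlen and Loss, 1993). Theorem 1 then reads
$$R_{n,k}\sim R_{n,0}+\{36\,\sigma^2\tau^4\delta^4\log(1/\delta)\}^{1/3}.$$

Comparing the two terms of Theorem 1 shows when accuracy and robustness conflict.

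**Corollary 1.** *Let $k_n^*=n^{(1+\gamma^{-2})/2}(\log n)^{-1/(2\gamma)}$. Under Assumption 1, for $k=o(n)$, we have $R_{n,k}/R_{n,0}\to1$ if and only if $k/k_n^*\to0$.*

The threshold always exceeds $\sqrt n$ by a power of $n$. In the plane its exponent is $13/18$ for $\nu=1/2$ and $29/50$ for $\nu=3/2$. For linear predictors, Proposition 1 limits the corresponding exponents to $2/3$ and $1/2$.

## 4 Multi-resolution clipped prediction

The predictor used to prove Theorem 1 needs to know $k$, and it is not a practical algorithm. We now give one that reads the normal size of a local feature from the data at each resolution, and shrinks features that are much larger.

Fix an integer $r$. Let $\mathcal P_l$ be the partition of $\mathcal S$ into $K_l=2^{ld}$ dyadic cubes. Let $\Pi_l$ be the orthogonal projection, for Lebesgue measure, onto piecewise polynomials of degree less than $r$ on $\mathcal P_l$. Put $D_l=\Pi_{l+1}-\Pi_l$ and $\|f\|_Q^2=|Q|^{-1}\int_Qf^2$. Let $L$ be the largest integer with $K_L\le n/\log^2n$, and let $l_0=\lceil\sqrt{\log n}\,\rceil$.

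**Definition 3 (Multi-Resolution Clipped Predictor, MRCP).** Let $n_Q$ be the number of locations in $Q\in\mathcal P_L$, let $n_*=K_L\min_Qn_Q$, and let $\hat\tau$ be the interquartile range of $z_1,\dots,z_n$. If $n_*=0$ or $L<l_0$, predict zero. Otherwise proceed as follows.

1. **Local summaries.** In each $Q\in\mathcal P_L$, discard the $\lfloor n_Q/4\rfloor$ smallest and the $\lfloor n_Q/4\rfloor$ largest responses, and average the rest. Let $T_-$ and $T_+$ be the $1/\log n$ and $1-1/\log n$ quantiles of these averages. Truncate the averages to $[T_--\hat\tau,\,T_++\hat\tau]$ and call the resulting step function $\bar z$.
2. **Local weights.** Put $\hat\sigma_l=K_l^{-1}\sum_{Q\in\mathcal P_l}\|D_l\bar z\|_Q$. For $s\in Q\in\mathcal P_l$, put
$$\pi_l(s)=\min\{1,\ 4\hat\sigma_l\sqrt{\log n}\,/\,\|D_l\bar z\|_Q\},$$
with $\pi_l(s)=1$ if the denominator vanishes.
3. **Finest resolution.** Put $\lambda_l=2\{(2r)^dK_l/n_*\}^{1/2}$. Let $\hat L$ be the first $l\ge l_0$ with $\hat\sigma_l\le2\hat\tau\lambda_l$. Since $\hat\sigma_L=0$, we have $\hat L\le L$.
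4. **Prediction.** Return $\hat\mu_{\rm MR}=\Pi_{l_0}\bar z+\sum_{l_0\le l<\hat L}\pi_l\,D_l\bar z$.

Robust binning before a wavelet transform follows Brown et al. (2008). Whereas their thresholding removes small coefficients, step 2 limits large ones, and is closer to the limited translation rules of Efron and Morris (1971).

For fixed $r$ and $d$, linear-time selection and the pyramid algorithm for piecewise polynomials (Alpert, 1993) compute the MRCP in $O(n)$ operations. Each prediction then costs $O(1)$.

### 4.1 Adaptation to smoothness and contamination

**Assumption 2.**

(A) $r>\beta$ and $(d-2)\nu<d$.

(B) $k\le n^{1-c}$ for some fixed $c>0$.

**Theorem 2.** *Under Assumptions 1–2,*
$$\sup_{\|\Delta\|_0\le k}\|\hat\mu_{\rm MR}(y+\Delta)-w\|^2=O_p(R_{n,k}).$$

The proof is in Supplementary Material B.4. The MRCP uses none of $k,\nu,\sigma,\kappa,\tau,p$, and it loses no logarithmic factor.

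The random field model is essential here, as the argument of Liu and Gao (2019) shows. Take $\nu_1<\nu_2$ and $\delta=n^{-c}$ with $c$ small. A $\nu_1$-Hölder ball contains a bump $f$ with $\int|f|\,dF=\tau\delta$ and $\|f\|^2\asymp\delta^{(2\nu_1+d)/(\nu_1+d)}$. By the coupling in B.3, clean data from $f$ can be produced, with probability tending to one, from data for the zero function by $k$ changes. Any estimator therefore errs by at least $\|f\|/2$, with probability at least $1/2-o(1)$, in one of the two cases. This squared error exceeds both the clean rate for $\nu_1$ and the contaminated rate for $\nu_2$ by a power of $n$. A Matérn field escapes the obstruction because it displays its roughness everywhere.

### 4.2 Recovering the clean GP and PP predictions

Suppose now that the covariance parameters and $\tau$ are known, while $k$ is not. Let $\mathcal K$ map a response vector to the predictive mean of the full GP, or of any PP whose inducing points depend only on the locations. We apply $\mathcal K$ to a function through its values at the locations.

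Divide $\mathcal S$ into *cells* of side $\ell=1/\lceil b^{-1}\log n\rceil$. Let $V$ be the space of piecewise polynomials of degree less than $r$ on the cells. Let $Pu\in V$ be the least squares fit to $u\in\mathbb R^n$, and put $t=b^\nu\log^{d+1}n$.

To repair the data, truncate $z$ to $[-\log n,\log n]$ and call the result $z^\circ$. Truncate $Pz^\circ$ pointwise to $[\hat\mu_{\rm MR}-2t,\,\hat\mu_{\rm MR}+2t]$. Let $\tilde g$ be the orthogonal projection of this function onto $V$, for Lebesgue measure.

**Theorem 3.** *Under Assumptions 1–2,*
$$\sup_{\|\Delta\|_0\le k}\|\mathcal K\tilde g-\mathcal Ky\|^2=o_p(R_{n,0})+O_p\{B(k/n)\}.$$
*If $\mathcal K$ is the full GP and $k=o(k_n^*)$, then also*
$$\sup_{\|\Delta\|_0\le k}\int\mathrm{KL}\big\{N(\mu(s),v_n(s))\,\big\|\,N(\mathcal K\tilde g(s),v_n(s))\big\}\,dF(s)=o_p(1).$$

The proof is in Supplementary Material B.5. Below the threshold of Corollary 1, the repair thus recovers the marginal predictive distributions of the latent field, on average over locations. Table 1 compares the results.

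| | Linear (Proposition 1) | Optimal (Theorem 1) | MRCP (Theorem 2) | Repaired GP (Theorem 3) |
|---|---|---|---|---|
| Outliers | $k\le n$, size at most 1 | $k=o(n)$ | $k\le n^{1-c}$ | $k\le n^{1-c}$ |
| Known | anything except the responses | $k$ and the model | a bound on $\nu$ | covariance and $\tau$ |
| Error | $\gtrsim\delta^{\max(1,2-2/\gamma)}$ | $\sim R_{n,0}+B(\delta)$ | $O_p\{R_{n,0}+B(\delta)\}$ | that of clean kriging if $k=o(k_n^*)$ |
| Computation | — | no efficient algorithm given | $O(n)$ | repair and one GP fit |

*Table 1: Summary of the results. The last two columns also require $(d-2)\nu<d$.*

## 5 Discussion

For Matérn fields, the optimal error under contamination is asymptotically the sum of the kriging error and a term governed by the largest local features the field can plausibly have. Below $k_n^*$ outliers there is no first-order conflict between accuracy and robustness. Under Assumption 2, the optimal order is attained in linear time by limiting detail locally. No fixed reduction of rank achieves this.

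Several limitations remain. For $\gamma>2$ we characterize $\Lambda$ exactly, but do not know whether it equals $\Lambda_0$. We do not know whether a fast or adaptive method attains the exact constant when contamination dominates. Proposition 1 does not cover weights learned from the responses, such as the calibrated weights of Bianco and Klein (2026). The numerical constants in Definition 3 were chosen for the proofs, and we have not studied finite-sample performance. Finally, the adaptation argument uses stationarity, so nonstationary fields would need a local version of $\hat\sigma_l$.

---

# Supplementary Material

Fix an integer $r>\beta$. "Polynomial" means a polynomial of total degree less than $r$. Positive constants $c,C$ may depend on $r$ and on the model, but not on $n$ or $k$. For functions, $\|\cdot\|_\infty$ is the supremum over $\mathcal S$.

## A Auxiliary results

### A.1 Sobolev estimates

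For a cube $Q$ of side $u$, let $\mathrm{err}_Q(g)$ be the uniform distance on $Q$ from $g$ to the polynomials. Equivalence of norms on polynomials gives
$$\sup_Q|g|\le C\Big\{u^{-d}\int_Q|g|+\mathrm{err}_Q(g)\Big\}.\tag{A.1}$$

Let $\mathsf Dg(x,v)$ be the $r$-th difference of $g$ at $x$ with step $v$, viewed in the Hilbert space $\mathcal X=L^2(|v|^{-d-2\beta}dx\,dv)$. By Plancherel's theorem, we can normalize $\mathsf D$ so that $\|\mathsf Dg\|_{\mathcal X}=|g|_\beta$ for $g\in L^2$. We use this identity to define $|g|_\beta$ for all continuous $g$. The seminorm vanishes on polynomials. Let $\mathcal G$ be the set of sums of an $H^\beta$ function and a polynomial.

**Lemma 1.**

*(a) For $g\in\mathcal G$ and a grid of side $u$, $\sum_Q\mathrm{err}_Q(g)^2\le Cu^{2\nu}|g|_\beta^2$.*

*(b) For $g\in\mathcal G$ and $\chi\in C_c^\infty$, $\|\chi g\|_{H^\beta}\le C_\chi\big(|g|_\beta+\int_{[0,1]^d}|g|\big)$.*

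*(c) Inequality (2) holds with $N_j<\infty$ for $0\le j\le d$.*

*(d) Suppose that $g_n\in\mathcal G$, $\sup_n|g_n|_\beta<\infty$, $g_n\to f$ locally uniformly, and $f\in L^1(\Gamma_0)$. Given a ball and $\eta>0$, there is $\chi\in C_c^\infty$ with $0\le\chi\le1$ and $\chi=1$ on the ball, such that $\chi f\in H^\beta$ and $|\chi f-f|_\beta\le\eta$. One $\chi$ can serve finitely many such $f$.*

*Proof.* By scaling, take $u=1$. Split the $H^\beta$ part of $g$ at frequency one. The high-frequency part, and the derivatives of order $r$ of the low-frequency part, have $H^\beta$ norm at most $C|g|_\beta$. Since $\beta>d/2$, local Sobolev embedding gives $\sum_Q\sup_Q|f|^2\le C\|f\|_{H^\beta}^2$. Taylor's formula now proves (a).

The same splitting shows that, on any fixed ball, $g$ is within $C|g|_\beta$ of a polynomial in $H^\beta$ norm. That polynomial is controlled by its $L^1$ norm on $[0,1]^d$, which proves (b).

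By (a) and (A.1), $\sup_{\Gamma_j}|g|\le C(u^{-d}\|g\|_{L^1(\Gamma_j)}+u^\nu|g|_\beta)$ for all $u>0$. Optimizing in $u$ and multiplying by $\|g\|_{L^1(\Gamma_j)}$ proves (c).

For (d), take a cutoff $\chi_1$ equal to one on the unit ball, and put $\chi_R=\chi_1(\cdot/R)$. Rescaling (b) gives
$$|\chi_Rg_n|_\beta\le C\Big(|g_n|_\beta+R^{-\nu-d}\int_{[0,R]^d}|g_n|\Big).$$
By Fatou's lemma, $\mathsf D(\chi_Rf)$ is bounded in $\mathcal X$ for $R\ge1$. It converges pointwise, hence weakly, to $\mathsf Df$. By Mazur's lemma, convex combinations with arbitrarily large $R$ converge in norm. For several functions, apply Mazur's lemma in a product space. ∎

### A.2 Gaussian estimates

We regard $w$ as a continuous field on $\mathbb R^d$. Its reproducing kernel space $\mathbb H$ is $H^\beta$, with
$$\|f\|_{\mathbb H}^2=\sigma^{-2}(2\pi)^{-d}\int(\kappa^2+|\xi|^2)^\beta|\hat f|^2\,d\xi\ \ge\ \sigma^{-2}|f|_\beta^2 .$$
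Let $\mathbb H_1$ be its unit ball. We use the following standard facts (Giné and Nickl, 2016, Chapter 2).

- **Isoperimetry.** If $\mathbb P(w\in A)\ge1/2$, then $\mathbb P(w\in A+u\mathbb H_1)\ge1-e^{-u^2/2}$.
- **Concentration.** If $X$ is a $v$-Lipschitz function of a standard Gaussian vector, then $\mathbb P(|X-\mathbb EX|>uv)\le2e^{-u^2/2}$. The same holds for a continuous seminorm $X$ of $w$ with $v=\sup_{\mathbb H_1}X$. In that case $v\le\sqrt{\pi/2}\,\mathbb EX$.
- **Anderson's inequality.** Shifting a centered Gaussian element increases its norm stochastically.

**Lemma 2.** *For a cube $Q$ of side $u$, $\mathbb E\,\mathrm{err}_Q(w)\le Cu^\nu$.*

*Proof.* The field $u^{-\nu}w(u\,\cdot)$ has spectral density at most $\sigma^2|\xi|^{-2\beta}$. Split it at frequency one. The high-frequency part and the order-$r$ derivatives of the low-frequency part have bounded variances. Their increments have variance at most $C|x-x'|^{\min(\nu,1)}$. Dudley's entropy bound controls their expected suprema on a unit cube, and Taylor's formula finishes the proof. ∎

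### A.3 Kriging estimates

Recall $\ell,V,P,t$ from Section 4.2. Divide each cell into *subcells* of side $\ell/\lceil\log n\rceil$. Let $\|\cdot\|_n$ be the empirical norm.

Let $\Omega_n$ be the event that, on every subcell $Q'$ and for every polynomial $f$, the sum $n^{-1}\sum_{s_i\in Q'}f(s_i)^2$ is within a factor $1\pm1/\log n$ of $\int_{Q'}f^2dF$. The expected number of locations in a subcell is at least a positive power of $n$. Bernstein's inequality for the entries of the Gram matrices therefore gives $\mathbb P(\Omega_n^c)\le n^{-4}$ for large $n$.

Call a pair $(w,y)$, with $w$ continuous, *regular* if the following hold:

- $\max_i|y_i|\le\log n$;
- $\|Py-w\|_\infty\le t$;
- in every subcell, the empirical distribution function of the $y_i-w(s_i)$ is uniformly within $t$ of $\Phi(\cdot/\tau)$.

**Lemma 3.** *Conditionally on locations in $\Omega_n$, and uniformly over them, the following hold for large $n$.*

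*(a) For every cell $Q$ and $u\in\mathbb R^n$, $\sup_Q|Pu|\le C(n\ell^d)^{-1}\sum_{s_i\in Q}|u_i|$.*

*(b) For $\mathcal K$ as in Section 4.2, $\|\mathcal Kg\|\le(1+o(1))\|g\|$ for all $g\in V$, and $\mathbb E\|\mathcal K(y-Py)\|^2=o(b^{2\nu})$.*

*(c) For $\phi\in L^2(F)$, $\mathrm{Var}\langle\phi,\mu-w\rangle\le C\|\phi\|^2/n$. Moreover, $\inf_{\mathcal S}v_n\ge cb^{2\nu}$ and $\int v_n\,dF\le Cb^{2\nu}$.*

*(d) The true pair $(w,y)$ is regular with probability at least $1-n^{-4}$.*

*Proof.* Part (a) follows from the definition of $\Omega_n$ and equivalence of norms on polynomials.

For (b), put $\|f\|_*^2=\|f\|_n^2+\tau^2n^{-1}\|f\|_{\mathbb H}^2$. By Lemma 1(a), each $f\in\mathbb H$ is within $C\ell^\beta\|f\|_{\mathbb H}=o(n^{-1/2})\|f\|_{\mathbb H}$ of a single element of $V$ in both $\|\cdot\|$ and $\|\cdot\|_n$. Hence
$$\|f\|\le(1+o(1))\|f\|_* .\tag{A.2}$$
Let $\Sigma$ be the covariance matrix of $w$ at the locations, and let $\Sigma'\preceq\Sigma$ be that of the GP or PP. Then $\|\mathcal Ku\|_*^2=\langle u,Su\rangle_n$, where $S=\Sigma'(\Sigma'+\tau^2I)^{-1}$. The bound $S\preceq I$ gives the first claim. Using $S\preceq I$ for the signal and $S\preceq\Sigma/\tau^2$ for the noise gives
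$$\mathbb E\|\mathcal K(y-Py)\|_*^2\le2\,\mathbb E\|w-Pw\|_n^2\le C\ell^{2\nu}=o(b^{2\nu}).$$

For (c), the conditional variance of a linear functional $\Psi(w)$ equals $\tau^2n^{-1}\sup_f\Psi(f)^2/\|f\|_*^2$. The first claim follows from (A.2). Testing $\Psi(f)=f(s)$ with a smooth bump of height $b^\nu$ and radius $b$ gives the second. For the third, split the trace of the conditional covariance along the piecewise polynomials on a grid of side $1/\lceil b^{-1}\rceil$. This subspace contributes at most $Cb^{-d}/n=Cb^{2\nu}$. On its orthogonal complement, bound the conditional covariance by the prior covariance and use Lemma 2.

For (d), on each cell $\sup|Pw-w|\le C\,\mathrm{err}_Q(w)$ and $\mathbb E\sup|P\varepsilon|\le C(n\ell^d)^{-1/2}$. Each subcell contains at least $ct^{-2}\log^2n$ locations. Gaussian concentration and the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality bound each failure probability by $2e^{-c\log^2n}$. A union bound completes the proof. ∎

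In particular, $R_{n,0}\asymp b^{2\nu}$ and $\mathbb E\|\mu-w\|^4\le Cb^{4\nu}$.

## B Proofs

### B.1 Proof of Proposition 1

Condition on locations in $\Omega_n$, and write $\mathcal L$ for the linear predictor. Define $u$ by $u^{2\nu}=\delta^{\max(1,2-2/\gamma)}$. If $u\le b$, the claim follows from Lemma 3(c).

Otherwise, place $\asymp u^{-d}$ disjointly supported translates $f_\alpha$ of a smooth bump $u^\nu f(\cdot/u)$ in $\mathcal S$. Then $\|f_\alpha\|^2\asymp u^{2\nu+d}$. Interpolation between $L^2$ and $H^r$ gives $\|\sum c_\alpha f_\alpha\|_{\mathbb H}^2\le C\sum c_\alpha^2$. The clean risk is at least the squared Hilbert–Schmidt norm of $f\mapsto\mathcal Lf-f$ on $\mathbb H$, so
$$\mathbb E\|\mathcal Ly-w\|^2\ge c\sum_\alpha\|\mathcal Lf_\alpha-f_\alpha\|^2 .$$
If at least half of the bumps satisfy $\|\mathcal Lf_\alpha\|\le\|f_\alpha\|/2$, this is at least $cu^{2\nu}$.

If not, choose $J\asymp\max(1,\delta u^{-d})$ of the other bumps. Averaging over signs shows that $\|\sum\pm\mathcal Lf_\alpha\|^2\ge cJu^{2\nu+d}$ for some signs. Let $\Delta$ be the values at the locations of
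$$c\,u^{-\nu}\min(1,\delta u^{-d})\sum\pm f_\alpha .$$
For small $c$ we have $\|\Delta\|_\infty\le1$ and $\|\Delta\|_1\le k$. Thus $\pm\Delta$ lie in the convex hull of the allowed contamination vectors. By convexity, the worst-case loss is at least
$$\|\mathcal L\Delta\|^2\ge c\min(\delta,\delta^2u^{-d})\ge cu^{2\nu}.\qquad∎$$

### B.2 Proof of Proposition 2

Lemma 1(c) gives $0<\Lambda_0<\infty$. Take a block attaining $\Lambda_0$ and a nearly extremal $f$ in (2). By dilation and multiplication, arrange that $|f|_\beta^2=4j/d$ and $\|f\|_{L^1(\rho)}=1$. Then $\|f\|^2_{L^2(\rho)}$ is arbitrarily close to $\Lambda_0$.

Use $q$ copies of the block, with $\zeta_\alpha=-f/2$. Set $g_{i\alpha}=f/2$ if $i=\alpha$, and $g_{i\alpha}=-f/2$ otherwise. The value is $(1-1/q)\|f\|_{L^2(\rho)}^2$. Hence $\Lambda\ge\Lambda_0$.

For the upper bound, fix one block of any configuration. Put $u_i=\|g_i-\zeta\|_{L^1(\rho)}$ and $d_{ii'}=|g_i-g_{i'}|_\beta^2\,d/(4j)$. Both lie in $[0,1]$. By (2), and by convexity in each of $u_i$ and $u_{i'}$,
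$$\begin{aligned}\|g_i-g_{i'}\|_{L^2(\rho)}^2&\le\Lambda_0(u_i+u_{i'})^{2\theta}d_{ii'}^{1-\theta}\\&\le\Lambda_0\big\{u_i(1-u_{i'})+u_{i'}(1-u_i)+2^{2\theta}u_iu_{i'}d_{ii'}^{1-\theta}\big\}.\end{aligned}$$
Draw $i,i'$ independently with probabilities proportional to $u_i$. The $g_i$ lie in a Hilbert ball of squared radius $j/d$, so $\mathbb Ed_{ii'}\le1/2$. Jensen's inequality gives $\mathbb Ed_{ii'}^{1-\theta}\le2^{\theta-1}$.

With $\bar u=q^{-1}\sum u_i$, the block therefore contributes at most
$$\Lambda_0\{\bar u(1-\bar u)+2^{3\theta-2}\bar u^2\}\le\Lambda_0\max(1,2^{3\theta-2})\,\bar u .$$
The $\bar u$ sum to at most one over the blocks, and $3\theta-2=(\gamma-2)/(\gamma+1)$. ∎

### B.3 Proof of Theorem 1 and Corollary 1

Let $k_0=\lceil n(b^\nu/\log n)^{1/\theta}\rceil$. Then $k_0\to\infty$ and $B(k_0/n)=o(R_{n,0})$. Since $R_{n,k}$ is nondecreasing in $k$, it suffices to treat $k\ge k_0$. Define
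$$M^2=\frac4{\gamma+1}\log\frac1\delta,\qquad \frac1h=\bigg\lceil\Big(\frac{\sigma M}{\sqrt{2\pi}\,\tau\delta}\Big)^{1/(\nu+d)}\bigg\rceil,\qquad a=\sqrt{2\pi}\,\tau\delta h^{-d}.$$
These satisfy
$$a\sim\sigma Mh^\nu\to0,\qquad M^2\sim2d\log(1/h),\qquad B(\delta)\sim\Lambda a^2h^d\asymp a\delta .$$
Since $k\ge k_0$, the scale $h$ is at least $b^{2\nu/(2\nu+d)}$ up to logarithms. Hence $b/h$ and $t/a$ are $O(n^{-c})$.

#### Lower bound

Fix a configuration of value $\Lambda'$ and $\eta\in(0,1)$. Multiply all its functions by $1-\eta$. We may assume that each $\zeta_\alpha$ has compact support, by setting it to zero outside the supports of the $g_{i\alpha}$.

For a block $(j,x_\alpha)$, choose $K\asymp(hM^4)^{-j}$ points of its face within distance $1/M$ of $x_\alpha$. Keep them at distance at least $hM^3$ from each other and from the relative boundary of the face. Orient the coordinates so that $\mathcal S$ looks like $\Gamma_j$ near these points. Put $T_xg=a\,g((\cdot-x)/h)$. Let $X_\alpha$ be uniform on the chosen points, independently over the blocks, and let $w_0$ be an independent copy of $w$.

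*Planted features are undetectable.* Fix $g=g_{i\alpha}$. For large $n$ and distinct chosen points $x,x'$,
$$\|T_xg\|_{\mathbb H}^2=(|g|_\beta^2+o(1))M^2\le2(1-\eta)\log K,\qquad|\langle T_xg,T_{x'}g\rangle_{\mathbb H}|\le\frac{CM^2h}{|x-x'|}\le\frac CM .$$
The second bound follows from one integration by parts, because the gradient of $(\kappa^2h^2+|\xi|^2)^\beta|\hat g|^2$ is bounded in $L^1$.

Let $Z_x$ be the likelihood ratio of $w_0+T_xg$ with respect to $w_0$, and put $Z_x'=\min(Z_x,K^{1-\eta/2})$. Under the shifted law, $\log Z_x$ is normal with mean at most $(1-\eta)\log K$ and variance at most $2\log K$. Hence $\mathbb EZ_x'\to1$. Moreover,
$$\mathbb E\Big(K^{-1}\sum_xZ_x'\Big)^2\le K^{-\eta/2}+e^{C/M}\to1 .$$
So $K^{-1}\sum Z_x'\to1$ in $L^2$, and $K^{-1}\sum Z_x\to1$ in $L^1$. Apply this to one block at a time, noting that adding an independent variable does not increase total variation. It follows that the law of
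$$w_i=w_0+\sum_\alpha T_{X_\alpha}g_{i\alpha}$$
is within $o(1)$ of the law of $w$ in total variation, for each $i\le q$.

*One dataset fits all $q$ fields.* Generate $z$ from (1) with the field $w_0+\sum_\alpha T_{X_\alpha}\zeta_\alpha$. For each $i$, generate data $y^{(i)}$ from $w_i$, maximally coupled with $z$ in each coordinate. Two normal laws of variance $\tau^2$ whose means differ by $u$ are at total variation distance at most $|u|/(\sqrt{2\pi}\tau)$. Given the $X_\alpha$, the count $\|z-y^{(i)}\|_0$ is thus binomial, with success probability at most
$$\frac{ah^d}{\sqrt{2\pi}\,\tau}(1-\eta+o(1))=(1-\eta+o(1))\,\delta .$$
Since $k\to\infty$, the count is at most $k$ with probability tending to one.

Couple each triple (locations, $w_i$, $y^{(i)}$) maximally with an exact draw from the model. Let $E$ be the event that all these couplings succeed, all the counts are at most $k$, and different blocks have disjoint supports. Then $\mathbb P(E)\to1$. For any predictor and each $i$,
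$$\mathcal R_k(\hat\mu)\ge\mathbb E\big[\|\hat\mu(z)-w_i\|^21_E\big].$$
Averaging over $i$, with $\bar w=q^{-1}\sum w_i$, gives
$$\mathcal R_k(\hat\mu)\ge\mathbb E\big[\|\hat\mu(z)-\bar w\|^21_E\big]+\{(1-\eta)^2\Lambda'-o(1)\}a^2h^d .$$

Given the locations, the $X_\alpha$ and $z$, the field $\bar w$ is Gaussian with the usual conditional covariance. By Anderson's inequality, $\|\hat\mu(z)-\bar w\|^2$ stochastically dominates $Y=\|\mu-w\|^2$. For any $T>0$, the first term is therefore at least
$$\mathbb E\min(Y,T)-T\,\mathbb P(E^c)\ \ge\ R_{n,0}-Cb^{4\nu}/T-T\,\mathbb P(E^c).$$
A suitable $T$ makes this $R_{n,0}-o(b^{2\nu})$. Letting $\eta\to0$ and $\Lambda'\to\Lambda$ proves the lower bound.

#### Upper bound

Outside $\Omega_n$ we predict zero, at a cost of $O(n^{-4})$. From now on, fix locations in $\Omega_n$. Call the cubes of the grid of side $h$ *patches*, and put
$$\omega(w)=1+\|w\|_\infty+a^{-1}\max_{\text{patches }W}\mathrm{err}_W(w).$$
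By Lemma 2 and concentration, each moment of $\omega(w)$ is bounded in $n$.

**Step 1: comparing two explanations of the data.** Let $(w,y)$ and $(w',y')$ be regular, with $\|y-y'\|_0\le2k$. Let $m$ put mass $1/n$ at each location where $y$ and $y'$ differ. Write
$$f=w-w',\qquad u=P(y-y'),\qquad\omega=\omega(w)+\omega(w').$$
Then $\|u-f\|_\infty\le2t$. By Lemma 3(a), for every cell $Q$,
$$\int_Q|u|\,dF\le C\,m(Q)\log n .\tag{B.1}$$

Consider a subcell $Q'$, and let $f_*=\inf_{Q'}|f|$. By continuity and symmetry, we may suppose that $f\ge f_*$ on $Q'$. Where $y_i=y_i'$, the residuals satisfy $\varepsilon_i'\ge\varepsilon_i+f_*$, so $\varepsilon_i'\le f_*$ implies $\varepsilon_i\le0$. Regularity gives
$$\Phi(f_*/\tau)-\tfrac12\le(1+o(1))\,m(Q')/F(Q')+2t .$$

Put $A=\|f\|_\infty/\{\Phi(\|f\|_\infty/\tau)-\frac12\}$, extended by continuity at $f=0$. Then $\sqrt{2\pi}\tau\le A\le C\omega$. By concavity, $f_*$ is at most $A$ times the left side of the last display. The polynomial $u$ oscillates on $Q'$ by at most $C\{F(Q)\log n\}^{-1}\int_Q|u|\,dF$. Summing over the subcells of $Q$, and absorbing this oscillation, gives
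$$\int_Q|u|\,dF\le(1+o(1))A\,m(Q)+CAtF(Q).\tag{B.2}$$

For a cube $W\subset\mathcal S$ of side at least $\ell$, let $W^+$ be the union of the cells meeting $W$. Then
$$\int_W|f|\,dF\le(1+o(1))A\,m(W^+)+CAt|W| .\tag{B.3}$$
Applying (A.1) on each patch yields $\|f\|_\infty\le C\omega a$.

If the first term on the right of (B.2) is the larger one, then $\int_Q|u|\,dF\le C\omega\,m(Q)$. If the second is larger, then $\sup_Q|u|\le C\omega t$, and we use (B.1). In both cases,
$$\int_Qu^2dF\le C\omega\Big(\sup_Q|f|+t\log n\Big)m(Q).\tag{B.4}$$
Summing over the cells gives
$$\|u\|^2\le C\omega^2a\delta,\qquad\int|u|\,dF\le C\delta\log n .\tag{B.5}$$

**Step 2: the local shape of a typical field.** For a vertex $x$ of the patch grid, let $j(x)$ be the number of its coordinates that lie in $(0,1)$. Let $U_x$ be the cube centered at $x$ with side $2hM^{1/(2\nu)}$. Call $w$ *typical* if, for every vertex $x$, there is $G_x\in\mathbb H$ with
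$$\|G_x\|_{\mathbb H}\le M\sqrt{j(x)/d}+\sqrt M,\qquad\mathrm{err}_{U_x}(w-G_x)\le C\sqrt M\,h^\nu=o(a).$$
By Lemma 2, we can fix $C$ so that $\mathrm{err}_{U_x}(w)\le C\sqrt Mh^\nu$ has probability at least $1/2$. There are $O(h^{-j})$ vertices with $j(x)=j$, and $h^{-1}e^{-M^2/(2d)}\le CM^{1/(\nu+d)}$. By isoperimetry,
$$\mathbb P(w\text{ is not typical})\le C\sum_{j=0}^dh^{-j}e^{-jM^2/(2d)-M/2}\le CMe^{-M/2}\to0 .$$

**Step 3: the variance of plausible explanations.** Fix $q$ and $\omega_0$. For each $n$, take any $z$ and any $q$ regular pairs $(w_i,y^{(i)})$ such that $w_i$ is typical, $\omega(w_i)\le\omega_0$ and $\|y^{(i)}-z\|_0\le k$. We claim that
$$\limsup_n\ \frac1{a^2h^d}\cdot\frac1{2q^2}\sum_{i,i'}\|Py^{(i)}-Py^{(i')}\|^2\le\Lambda .\tag{B.6}$$
Pass to a subsequence attaining the limit superior. Constants in this step may depend on $\omega_0$.

Let $m_i$ put mass $1/k$ at each location where $y^{(i)}\ne z$, so that its total mass is at most one. By Step 1, $\|w_i-w_{i'}\|_\infty\le Ca\to0$, and hence $A\to\sqrt{2\pi}\tau$. For cubes $W$ of side comparable to $h$, inequality (B.3) becomes
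$$\frac1{ah^d}\int_W|w_i-w_{i'}|\,dF\le(m_i+m_{i'})(W^+)+o(1).\tag{B.7}$$

*Light patches.* Fix $\eta\in(0,1)$. Call a patch $W$ *light* if $\sum_im_i(W^+)\le\eta^{\nu+d}$, and *heavy* otherwise. On a subcube of side $\eta h$ of a patch, typicality and Lemma 1(a) give $\mathrm{err}(w_i-w_{i'})\le(C\eta^\nu+o(1))a$. By (A.1) and (B.7), it follows that $|w_i-w_{i'}|\le(C\eta^\nu+o(1))a$ on light patches.

By (B.4), the cells meeting no heavy patch contribute at most $C\eta^\nu+o(1)$ to (B.6). The number of heavy patches is bounded in $n$. On the cells that meet them, we may therefore replace $Py^{(i)}$ by $w_i$ at a cost of $o(1)$.

*Limits near heavy patches.* Consider the distances between heavy patches, and their distances to the facets of $\mathcal S$. Along a subsequence, each of these distances divided by $h$ either stays bounded or tends to infinity. Group the heavy patches into clusters $\alpha$ of diameter $O(h)$, whose mutual distances divided by $h$ tend to infinity.

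For each cluster, choose a vertex $x_{\alpha,n}$ within $O(h)$ of it that lies on all the facets at distance $O(h)$. We may assume that $j_\alpha=j(x_{\alpha,n})$ is constant and that $x_{\alpha,n}\to x_\alpha$. The limit lies in a closed $j_\alpha$-dimensional face.

Fix a cluster. Center space at $x_{\alpha,n}$, divide lengths by $h$, and divide function values by $a$. After permuting and reflecting the coordinates, $\mathcal S$ agrees with $\Gamma_{j_\alpha}$ on every fixed ball for large $n$. By typicality, the rescaled $w_i$ equals $g_{i,n}$ plus a polynomial plus a term tending to zero locally uniformly, where
$$g_{i,n}\in H^\beta,\qquad|g_{i,n}|_\beta\le\sqrt{j_\alpha/d}+o(1).$$

By (B.7), the rescaled differences $w_i-w_1$ are bounded in $L^1([0,1]^d)$. By Lemma 1(b) and compact Sobolev embedding, they converge locally uniformly, along a subsequence, to functions $f_i$. We may also assume that $\mathsf Dg_{1,n}$ converges weakly in $\mathcal X$ to some $\varphi$, which lies in the closure of $\mathsf D(C_c^\infty)$. The bounded sequence $\mathsf D(g_{i,n}-g_{1,n})$ converges pointwise, hence weakly, to $\mathsf Df_i$. Therefore
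$$\|\varphi+\mathsf Df_i\|_{\mathcal X}\le\sqrt{j_\alpha/d}.\tag{B.8}$$

Along a further subsequence, the rescaled measures $m_i$ converge vaguely to measures $m_{i\alpha}$. Since the clusters separate, $\sum_\alpha m_{i\alpha}(\mathbb R^d)\le1$. For every closed cube $W\subset\Gamma_{j_\alpha}$, inequality (B.7) gives
$$\int_W|f_i-f_{i'}|\,d\rho_\alpha\le(m_{i\alpha}+m_{i'\alpha})(W).$$
Let $\psi_i$ be the density, with respect to $\rho_\alpha$, of the absolutely continuous part of $m_{i\alpha}$. Lebesgue differentiation yields $|f_i-f_{i'}|\le\psi_i+\psi_{i'}$ almost everywhere. Since $f_1=0$, each $f_i$ lies in $L^1(\rho_\alpha)$. Moreover, the function $\zeta=\max_i(f_i-\psi_i)$ satisfies $|f_i-\zeta|\le\psi_i$ for all $i$.

*Building a configuration.* If $j_\alpha=0$, then (B.8) and $f_1=0$ give $|f_i|_\beta=0$. Parts (c) and (d) of Lemma 1 then force $f_i=0$ on $\Gamma_0$. Such a cluster contributes nothing.

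If $j_\alpha\ge1$, choose $g_0\in C_c^\infty$ with $\|\mathsf Dg_0-\varphi\|_{\mathcal X}\le\eta$. Choose $\chi$ by Lemma 1(d), equal to one on a neighborhood of the rescaled cluster. Set
$$g_{i\alpha}=g_0+\chi f_i,\qquad\zeta_\alpha=g_0+\chi\zeta .$$
Then $|g_{i\alpha}|_\beta\le\sqrt{j_\alpha/d}+2\eta$ and $\sum_\alpha\|g_{i\alpha}-\zeta_\alpha\|_{L^1(\rho_\alpha)}\le1$. After division by $1+2\eta\sqrt d$, these functions form a configuration.

The left side of (B.6) is thus at most $(1+2\eta\sqrt d)^2\Lambda+C\eta^\nu$. Letting $\eta\to0$ proves the claim.

**Step 4: the predictor.** Given $z$, consider all regular pairs $(w',y')$ with $\|y'-z\|_0\le k$. Let $\mathcal C_0(z)\subset V$ consist of the $Py'$ for which $w'$ is typical and $\omega(w')\le\omega_0$. For $j\ge1$, let $\mathcal C_j(z)$ consist of the $Py'$ for which $\omega(w')\le j$.

Let $\hat g$ be the center of the smallest ball in $(V,\|\cdot\|)$ containing the first nonempty set among $\mathcal C_0,\mathcal C_1,\dots$. Put $\hat g=0$ if all are empty. These sets are sections of analytic sets, so $\hat g$ is universally measurable. Our predictor is $\mathcal K\hat g$, where $\mathcal K$ is the full GP.

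In a Euclidean space, the center of the smallest ball containing a set is a convex combination of points of the set's closure that lie on the boundary sphere. Sampling $q$ points from this combination gives an expected empirical variance of $1-1/q$ times the squared radius. Since (B.6) holds for every $q$, the squared radius of $\mathcal C_0(z)$ is at most $(\Lambda+o(1))a^2h^d$, uniformly in $z$ and in the locations.

Write $v=\hat g-Py$ for the true pair $(w,y)$. We have three bounds, each uniform in $\Delta$.

- If the pair is regular, $w$ is typical and $\omega(w)\le\omega_0$, then $Py\in\mathcal C_0(z)$. Hence $\|v\|^2\le(\Lambda+o(1))a^2h^d$.
- If the pair is regular, then (B.5) and convexity give $\|v\|^2\le C\{\omega_0+\omega(w)\}^2a\delta$ and $\int|v|\,dF\le C\delta\log n$.
- In all cases, $\|\hat g\|_\infty\le C\log n$.

Combine these with Step 2, Lemma 3(d) and the moment bounds on $\omega(w)$. With $C$ independent of $\omega_0$, we obtain
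$$\mathbb E\sup_\Delta\|v\|^2\le\{\Lambda+C/\omega_0+o(1)\}a^2h^d,\qquad\mathbb E\sup_\Delta\Big(\int|v|\,dF\Big)^2\le C\delta^2\log^2n .$$

Now decompose the error as
$$\mathcal K\hat g-w=\mathcal Kv+(\mu-w)-\mathcal K(y-Py).$$
By Lemma 3(b), the last term has mean square $o(b^{2\nu})$, and $\|\mathcal Kv\|\le(1+o(1))\|v\|$.

It remains to bound the cross term. Take an orthonormal basis $(\phi_\iota)$ of $V$ whose elements are supported on single cells. Then $\sum_\iota|\langle v,\phi_\iota\rangle|\le C\ell^{-d/2}\int|v|\,dF$. By Lemma 3(b) and (c), the variables $\langle\mathcal K\phi_\iota,\mu-w\rangle$ are centered normal with variance $O(1/n)$. Their maximal square therefore has mean $O(n^{-1}\log n)$. By the Cauchy–Schwarz inequality,
$$\mathbb E\sup_\Delta|\langle\mathcal Kv,\mu-w\rangle|\le C\delta(n\ell^d)^{-1/2}\log^{3/2}n\le C\delta t\log n=o(a\delta).$$

Averaging over the locations gives
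$$R_{n,k}\le(1+o(1))\{R_{n,0}+(\Lambda+C/\omega_0)a^2h^d\}.$$
Letting $\omega_0\to\infty$ proves Theorem 1.

For Corollary 1, note that for $k\ge1$,
$$B(k/n)/R_{n,0}\asymp(k/k_n^*)^{2\theta}\{\log(n/k)/\log n\}^{1-\theta}.$$
This tends to zero if $k=o(k_n^*)$. Since $B$ is increasing near zero, it is bounded away from zero along any subsequence with $k\ge ck_n^*$. ∎

### B.4 Proof of Theorem 2

All statements below hold with probability tending to one, simultaneously for all $\Delta$ with $\|\Delta\|_0\le k$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to Lebesgue measure, which is equivalent to $F$. By Chernoff's inequality, $n_Q\asymp\log^2n$ for all $Q\in\mathcal P_L$, and so $n_*\asymp n$.

**Step 1: the local summaries.** Let $T_Q$ denote the trimmed mean on $Q$. Let $\bar y$ and $\bar\varepsilon$ be the step functions with values $T_Q(y)$ and $T_Q(\varepsilon)$. Write
$$\bar z=w+\bar\varepsilon+e+u,\qquad e=\bar y-\bar\varepsilon-w,\qquad u=\bar z-\bar y .$$

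The trimmed mean is monotone and translation equivariant, so $|e|$ is at most the oscillation of $w$ on $Q$. The paths of $w$ are Hölder continuous of every order below $\min(\nu,1)$. Assumption 2(A) gives $\min(\nu,1)/d>\nu/(2\nu+d)$. Hence $\|e\|_\infty=O_p(b^\nu n^{-c})$.

The map $T_Q$ is odd, and it is $(2/n_Q)^{1/2}$-Lipschitz for the Euclidean norm. Concentration gives $\|\bar\varepsilon\|_\infty=o_p(1)$.

Given $w$, the $y_i$ are independent with a common density bounded by $1/(\sqrt{2\pi}\tau)$. Since $\delta\to0$, the DKW inequality gives $\tau\le\hat\tau\le2\|w\|_\infty+2\tau$.

A fraction $O(\delta\log^2n)=o(1/\log n)$ of the cubes contain an outlier. So $T_-$ and $T_+$ converge in probability to $\min w$ and $\max w$. The truncation interval thus contains every $T_Q(y)$ and has length $O_p(1)$.

Let $k_Q$ be the number of outliers in $Q$. Suppose first that $k_Q\le n_Q/8$. The retained order statistics satisfy $y_{(i-k_Q)}\le z_{(i)}\le y_{(i+k_Q)}$. By the DKW inequality, the clean order statistics involved lie in an interval of length $3\tau$, for every $Q$. Telescoping gives $|T_Q(z)-T_Q(y)|\le6\tau k_Q/n_Q$. If instead $k_Q>n_Q/8$, truncation gives $|u|\le O_p(1)\,k_Q/n_Q$ on $Q$. Summing over the cubes, $\|u\|_1=O_p(\delta)$.

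**Step 2: the scale of each resolution.** Put $[f]_l=K_l^{-1}\sum_{Q\in\mathcal P_l}\|D_lf\|_Q$. Then $[f]_l\le\|D_lf\|_2$ and $[f]_l\le C\|f\|_1$.

Let $\sigma_l=\mathbb E\|D_lw\|_Q$, which does not depend on $Q$ by stationarity. Lemma 2 gives $\sigma_l\le C2^{-l\nu}$. Conversely, $\sigma_l\ge\sqrt{2/\pi}\,\sup_{f\in\mathbb H_1}\|D_lf\|_Q\ge c2^{-l\nu}$, as a rescaled bump shows.

By Lemma 1(a), both $[f]_l$ and $\|f-\Pi_lf\|_2$ are at most $C\sigma_lK_l^{-1/2}$ on $\mathbb H_1$. Concentration and union bounds give, for all $l_0\le l\le L$,
$$\tfrac34\sigma_l\le[w]_l\le\tfrac54\sigma_l,\qquad\max_Q\|D_lw\|_Q\le2\sigma_l\sqrt{\log n},$$
$$\|w-\Pi_lw\|_2\le C\sigma_l,\qquad\|w-\Pi_lw\|_\infty\le C\sigma_l\sqrt{\log n}.$$
For the second bound, each of the fewer than $n$ cubes fails with probability at most $n^{-4/\pi+o(1)}$.

The map $\varepsilon\mapsto\bar\varepsilon$ is odd and $(2/n_*)^{1/2}$-Lipschitz into $L^2$. Each orthonormal coefficient of $\bar\varepsilon$ is therefore centered and sub-Gaussian, with variance at most $2\tau^2/n_*$ by the Gaussian Poincaré inequality. The range of $\Pi_{l+1}$ has dimension at most $(2r)^dK_l$, so $\mathbb E\|\Pi_{l+1}\bar\varepsilon\|_2\le\tau\lambda_l/\sqrt2$. Concentration gives, for all $l_0\le l\le L$,
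$$\|\Pi_{l+1}\bar\varepsilon\|_2\le\tau\lambda_l,\qquad\|\Pi_l\bar\varepsilon\|_\infty\le C\lambda_l\sqrt{\log n}.$$

Put $\varrho=\|e\|_\infty+C\|u\|_1=O_p(b^\nu n^{-c}+\delta)$. Then
$$|\hat\sigma_l-[w]_l|\le\tau\lambda_l+\varrho .$$
Since $\theta<1$ and $\delta\le n^{-c}$, we have $\varrho^2\log^3n=o_p\{b^{2\nu}+B(\delta)\}$.

For $l_0\le l<\hat L$, the stopping rule gives $\tau\lambda_l<\hat\sigma_l/2$. Hence
$$\hat\sigma_l\le3\sigma_l+2\varrho,\qquad\sigma_l\le2\hat\sigma_l+2\varrho,\qquad\lambda_l\le C(\sigma_l+\varrho).\tag{B.9}$$
For every $l$ we have $\min(\lambda_l,\sigma_l)\le Cb^\nu$, and also $\lambda_{l_0}\le b^\nu$. It follows that $\lambda_{\hat L}\le C(b^\nu+\varrho)$. At $l=\hat L$, the stopping rule gives
$$\tfrac34\sigma_{\hat L}\le3\hat\tau\lambda_{\hat L}+\varrho=O_p(b^\nu+\varrho).$$

**Step 3: the effect of clipping.** On each $Q\in\mathcal P_l$, let $\mathsf C_l$ be the metric projection onto the $\|\cdot\|_Q$-ball of radius $t_l=4\hat\sigma_l\sqrt{\log n}$. It is a contraction, and $\pi_lD_l\bar z=\mathsf C_lD_l\bar z$. Define
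$$U_l=\mathsf C_lD_l\bar z-\mathsf C_lD_l\bar y,\qquad U_l'=\mathsf C_lD_l\bar y-D_lw .$$
Both lie in the range of $D_l$, so different levels are orthogonal. For $l<\hat L$, Step 2 and (B.9) show that $D_lw$ is within $4\varrho\sqrt{\log n}$ of the ball. Therefore
$$\|U_l\|_Q\le\min(\|D_lu\|_Q,\,2t_l),\qquad\|U_l'\|_Q\le\|D_l\bar\varepsilon\|_Q+5\varrho\sqrt{\log n}.$$

We have $\hat\mu_{\rm MR}-w=U+U'$, where
$$U=\Pi_{l_0}u+\sum_{l_0\le l<\hat L}U_l,\qquad U'=\Pi_{l_0}(\bar\varepsilon+e)+\sum_{l_0\le l<\hat L}U_l'-(w-\Pi_{\hat L}w).$$
Since $\|U_l\|_2^2\le[u]_l\min(K_l[u]_l,2t_l)$, inequality (B.9) gives
$$\|U\|_2^2=O_p\Big(K_{l_0}\delta^2+\sum_l\min\big\{2^{ld}\delta^2,\ 2^{-l\nu}\delta\sqrt{\log n}\big\}+\varrho^2\log^{3/2}n\Big).$$
The sum is geometric on both sides of the level at which its two entries agree. It is thus $O(\delta^{2\theta}\log^{1-\theta}n)$, which is $O\{B(\delta)\}$ by Assumption 2(B). Also $K_{l_0}=n^{o(1)}$. Hence
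$$\|U\|_2^2=O_p\{B(\delta)\}+o_p(b^{2\nu}).\tag{B.10}$$

The bounds of Step 2 give
$$\|U'\|_2^2=O_p(b^{2\nu}+\varrho^2\log^2n),\qquad\|U'\|_\infty=O_p\{(b^\nu+\varrho)\log^{3/2}n\}.\tag{B.11}$$
So $\|\hat\mu_{\rm MR}-w\|^2=O_p\{b^{2\nu}+B(\delta)\}$, which is $O_p(R_{n,k})$ by Theorem 1. ∎

### B.5 Proof of Theorem 3

Since $t\ge b^\nu\log^2n$, the bounds (B.10) and (B.11) give, uniformly in $\Delta$,
$$\big\|(|\hat\mu_{\rm MR}-w|-t)_+\big\|_2^2=O_p\{B(\delta)\}+o_p(b^{2\nu}).$$

Work on the event that the locations lie in $\Omega_n$ and $(w,y)$ is regular. Then $z^\circ-y$ has at most $k$ nonzero entries, each at most $2\log n$ in absolute value. By Lemma 3(a), $\|P(z^\circ-y)\|_1\le C\delta\log n$.

Let $g^\circ$ be the truncation of $Pz^\circ$ to $[\hat\mu_{\rm MR}-2t,\,\hat\mu_{\rm MR}+2t]$. Compare it with the truncation of $Py$ to the same interval, and use $\|Py-w\|_\infty\le t$. This gives
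$$|g^\circ-Py|\le\min\{|P(z^\circ-y)|,\,4t\}+(|\hat\mu_{\rm MR}-w|-t)_+ .$$
The first term has squared norm at most
$$Ct\delta\log n\le C\big(b^{2\nu}/\log n+\delta^2\log^{2d+5}n\big)=o\{b^{2\nu}+B(\delta)\}.$$

Projection onto $V$ fixes $Py$, so $\|\tilde g-Py\|^2=O_p\{B(\delta)\}+o_p(b^{2\nu})$. The first claim now follows from Lemma 3(b), applied to
$$\mathcal K\tilde g-\mathcal Ky=\mathcal K(\tilde g-Py)-\mathcal K(y-Py).$$

For the second claim, the Kullback–Leibler divergence at $s$ equals $\{\mathcal K\tilde g(s)-\mu(s)\}^2/\{2v_n(s)\}$. Lemma 3(c) gives $v_n\ge cb^{2\nu}$, and $B(\delta)=o(b^{2\nu})$ when $k=o(k_n^*)$. ∎
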